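\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem]{proposition}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lmin}{\lambda_{\min}}

\title{GaLore Revisited: A Short Convergence Proof by Per-Sample Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient Low-Rank Projection (GaLore) saves optimizer memory by updating each weight matrix inside a small subspace. Its main theorem says that the projected gradient contracts while this subspace is held fixed. The existing proofs vectorize the iteration and bound the spectrum of a sum of Kronecker products. In this work, we observe that both the update and the claimed rate are \emph{averages over the batch}. It is therefore enough to treat one sample, for which the linear part of the update is an entrywise scaling. The resulting proof consists of one identity and two norm estimates. The theorem is false as originally printed: it needs a bound on the step size, and its constant is wrong. We prove it with the optimal constant and on the whole range of step sizes where the original argument is valid. This includes the inequality which that argument reaches, and the printed inequality for exactly those constants for which it is true.
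\end{abstract}

\section{Introduction}

Optimizer states take up much of the memory used to train a large language model. GaLore \citep{zhao2024} shrinks them by giving the optimizer a projection $R_t=P^\top G_tQ$ of the gradient $G_t$. The main theorem of that paper (Theorem~3.8 there) concerns gradients of the form $\frac1N\sum_i(A_i-B_iWC_i)$ with Lipschitz coefficients. It states that for fixed $P$ and $Q$, the norm of $R_t$ decays geometrically once a curvature $\kappa_t$ exceeds the rate at which the coefficients drift.

The original proof treats the whole batch as one $mn\times mn$ matrix. It derives a recursion for the vectorized gradient, compresses it by $Q\otimes P$, and estimates the least eigenvalue of a sum of Kronecker products. The only other proof we know \citep{rajabi2025} takes the same route.

\textbf{Our approach:} We take norms \emph{before} summing over the batch. The curvature $\kappa_t$ is an average of per-sample curvatures, so the triangle inequality reduces the theorem to a single sample. The matrices of different samples need not commute, but each sample can now be treated in its own eigenbases. In those bases, a step with frozen coefficients multiplies each entry of $R_t$ by a scalar $1-\eta b_jc_k$, and the rate can be read off. The complete proof is in Appendix~\ref{app:main}.

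We do not prove the printed statement word for word, because a scalar example refutes it (Sec.~\ref{sec:sharp}). Theorem~\ref{thm:main} makes two corrections, to the step size and to the constant, and we show that both are necessary. When the gradient comes from one fixed loss, we also recover the printed conclusion $R_t\to0$ for small steps, with no condition on $\kappa_t$.

\section{Related Works}

\paragraph{Fixed projections.}
The theorem is due to \citet{zhao2024}. So is the splitting of a step into a frozen part and three drift terms, which we keep. Their statement contains the constant $L_A+L_BL_CD^2$, while their Appendix~B.4 ends with $L_A+2L_BL_CD^2$. \citet{rajabi2025} state the theorem with the second constant and adapt the Kronecker proof. Neither statement restricts the step size.

\paragraph{Diagonalization and per-sample bounds.}
Diagonalizing $X\mapsto BXC$ from both sides is a classical device for linear matrix equations. The factors $1-\eta b_jc_k$ already appear in the low-rank lemma for one term with constant coefficients, in the first arXiv version of \citet{zhao2024} and in Lemma~1 of \citet{huang2025}. Bounding the expansion of a gradient step one sample at a time is familiar from stability analysis \citep{hardt2016}. Our observation is that these two devices suffice for the convergence theorem.

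\paragraph{Subspace descent.}
Training with a fixed projection is equivalent to training a linear adapter \citep{hao2024,torroba2025}. Theorem~\ref{thm:loss} below is the textbook descent argument \citep{nesterov2004} applied to that adapter. For changing subspaces and smooth losses, \citet{he2025} and \citet{jin2026} bound the average squared gradient norm, which is a different guarantee from a one-step contraction. \citet{he2025} also show that gradient noise can prevent GaLore from converging. Our counterexamples are deterministic and keep the subspace fixed.

\section{Convergence of GaLore by Per-Sample Averaging}

\subsection{Background}
\label{sec:background}

\textbf{Gradient form.} We use the setting of \citet{zhao2024}. The negative gradient at $W\in\rr^{m\times n}$ is
\begin{equation}
G(W)=\frac1N\sum_{i=1}^N\bigl(A_i(W)-B_i(W)\,W\,C_i(W)\bigr),
\end{equation}
where $B_i(W)$ and $C_i(W)$ are symmetric positive semidefinite. The maps $A_i$, $B_i$, $C_i$ are Lipschitz in the Frobenius norm, with constants $L_A$, $L_B$, $L_C$.

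\textbf{Projected updates.} Fix matrices $P$ and $Q$ with orthonormal columns, having $m$ and $n$ rows respectively. Their ranks may differ, so one-sided projection ($Q=I$) is included. With plain gradient steps of size $\eta>0$ (the case written $\rho_t\equiv1$ in the source), GaLore is
\begin{equation}
R_t=P^\top G(W_t)Q,\qquad W_{t+1}=W_t+\eta PR_tQ^\top .
\end{equation}
The iterates are assumed to satisfy $\|W_t\|_2\le D$. Here $\|\cdot\|_2$ is the spectral norm, so a Frobenius bound also suffices. Put
\begin{equation}
\hat B_{it}=P^\top B_i(W_t)P,\qquad
\hat C_{it}=Q^\top C_i(W_t)Q,\qquad
\kappa_t=\frac1N\sum_i\lmin(\hat B_{it})\lmin(\hat C_{it}).
\end{equation}

\textbf{The printed statement.} From these assumptions alone, \citet{zhao2024} assert that
\begin{equation}
\|R_t\|_F\le\bigl[1-\eta(\kappa_{t-1}-L_A-L_BL_CD^2)\bigr]\|R_{t-1}\|_F,
\label{eq:printed}
\end{equation}
and deduce that $R_t\to0$ when $\min_t\kappa_t>L_A+L_BL_CD^2$.

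\subsection{Contraction of the Projected Gradient}

Let $M_B$ and $M_C$ be upper bounds for $\|B_i(W_t)\|_2$ and $\|C_i(W_t)\|_2$ over all $i$ and $t$. This is not a new assumption: such bounds exist because the coefficients are continuous and the iterates are bounded. Define the \emph{drift constant}
\begin{equation}
L:=L_A+D\,(L_BM_C+L_CM_B).
\end{equation}

\begin{restatable}[Contraction under fixed projections]{theorem}{mainthm}
\label{thm:main}
In the setting of Sec.~\ref{sec:background}, suppose $\eta M_BM_C\le1$. Then for all $t\ge1$,
\begin{equation}
\|R_t\|_F\le\bigl[1-\eta(\kappa_{t-1}-L)\bigr]\|R_{t-1}\|_F.
\label{eq:main}
\end{equation}
In particular, if $\inf_t\kappa_t>L$, then $R_t\to0$ geometrically and $W_t$ converges.
\end{restatable}

The bound for small steps extends to larger ones. Let $\Lambda_t$ be the largest eigenvalue of the map $H_t(X)=\frac1N\sum_i\hat B_{it}X\hat C_{it}$, which is self-adjoint for the Frobenius inner product.

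\begin{restatable}[Full range of step sizes]{corollary}{stepcor}
\label{cor:step}
Theorem~\ref{thm:main} remains true if $\eta M_BM_C\le1$ is weakened to $\eta(\kappa_t+\Lambda_t)\le2$ for all $t$.
\end{restatable}

\textbf{Recovering the original result.} The original proof relies on two unstated conditions. First, it uses the bound $1-\eta\kappa_t$ on the largest eigenvalue of $I-\eta H_t$ as a bound on its norm. This is valid exactly under the condition of Corollary~\ref{cor:step}. Second, it replaces $\|B_i\|_F$ by $L_BD$ and $\|C_i\|_F$ by $L_CD$, which Lipschitz continuity does not justify. When these two bounds do hold, we may take $M_B=L_BD$ and $M_C=L_CD$. Then
\[
L=L_A+2L_BL_CD^2,
\]
and Eqn.~\ref{eq:main} is the final inequality of the original proof. Eqn.~\ref{eq:printed} itself follows whenever
\begin{equation}
L_BM_C+L_CM_B\le L_BL_CD,
\label{eq:regime}
\end{equation}
for instance when $L_B=L_C=0$.

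\textbf{Remarks.} The two unstated norm bounds force $\kappa_t\le L_BL_CD^2$. Adding them as hypotheses would therefore make the convergence criterion impossible to meet. The criterion $\inf_t\kappa_t>L$ avoids this: for given $D$, $M_B$, $M_C$ and a positive lower bound on $\kappa_t$, it holds whenever the coefficients vary slowly enough.

\textbf{Difference between the two proofs.} Table~\ref{tab:compare} lists what each argument uses. The drift is estimated in the same way. The vectorized recursion, the Kronecker calculus and the eigenvalue estimate for a sum are no longer needed. The batch operator $H_t$ plays no part in Theorem~\ref{thm:main}, and enters only in the extension to larger steps.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs, for projections of rank $r$.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & \citet{zhao2024} & Theorem~\ref{thm:main}\\
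\midrule
Update & recursion in $\rr^{mn}$, compressed to $\rr^{r^2}$ & one matrix identity\\
Kronecker facts & vec identity, mixed products, spectrum & none\\
Spectral input & least eigenvalue of an $r^2\times r^2$ sum & eigenbases of two $r\times r$ matrices\\
Batch & Rayleigh quotient of the sum & triangle inequality\\
Drift & three Lipschitz terms & the same\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Convergence for a Fixed Loss}

The source lets the loss depend on $t$, so $G$ need not be the negative gradient of any single function. When it is, the printed convergence criterion is sufficient for small steps, and can even be dropped.

\begin{restatable}[No threshold for a fixed loss]{theorem}{lossthm}
\label{thm:loss}
In the setting of Sec.~\ref{sec:background}, suppose $G=-\nabla\varphi$. Choose $M_B$ and $M_C$ to bound $\|B_i(W)\|_2$ and $\|C_i(W)\|_2$ on the whole ball $\|W\|_2\le D$. If $\eta(M_BM_C+L)<2$, then $\sum_t\|R_t\|_F^2<\infty$, and so $R_t\to0$.
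\end{restatable}

\section{Necessity of the Corrections}
\label{sec:sharp}

The examples in this section show that our corrections are forced. The results above do not depend on them. Each has $N=1$ and identity projections.

\paragraph{Is a step-size condition needed?}
Take the scalar instance $A=0$, $B=C=1$, $w_0=1$. Then $L_A=L_B=L_C=0$ and $\kappa_t=\Lambda_t=1$, so Corollary~\ref{cor:step} allows $\eta\le1$. For $1<\eta\le2$ the iterates $w_t=(1-\eta)^t$ are still bounded, but the right sides of Eqns.~\ref{eq:printed} and~\ref{eq:main} are negative. At $\eta=2$ we have $|R_t|=1$ for all $t$.

\paragraph{Can the drift constant be reduced?}
Take $A=2$, $C=1$, $B(w)=\min\{1,\frac12+|w-\frac32|\}$ and $w_0=1$. For $\eta\le\frac13$ the iterates stay in $[1,2]$, and
\[
R_0=1,\qquad R_1=2-(1-\eta)(1+\eta)=1+\eta^2 .
\]
Since $L_A=L_C=0$ and $\kappa_0=1$, Eqn.~\ref{eq:printed} claims $|R_1|\le1-\eta$. So it is false, and no numerical factor in front of $L_BL_CD^2$ repairs it. The construction extends to all values of the constants.

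\begin{restatable}[The drift constant is optimal]{proposition}{sharpprop}
\label{prop:sharp}
Let $L_A,L_B,L_C\ge0$ and $M_B,M_C,D>0$, and let $L'<L$. There is a scalar instance with these constants such that, for all sufficiently small $\eta>0$, the iterates satisfy $|w_t|\le D$ and
$|R_1|>[1-\eta(\kappa_0-L')]\,|R_0|$.
\end{restatable}

Thus, for given constants, Eqn.~\ref{eq:printed} holds for all instances at small step sizes \emph{if and only if} Eqn.~\ref{eq:regime} holds. In that case it is contained in Theorem~\ref{thm:main}. Every scalar instance comes from a fixed loss, so assuming a fixed loss does not change this.

\paragraph{Does the printed threshold imply convergence?}
For a fixed loss and small steps it does, by Theorem~\ref{thm:loss}. For a varying loss it can fail however small the step is.

\begin{restatable}[Failure of the printed threshold]{proposition}{cycleprop}
\label{prop:cycle}
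There is a $2\times2$ instance with $L_A=L_C=0$ such that, for every $\eta\in(0,1]$ and every $t$, we have $\|W_t\|_F\le7$, $\kappa_t\ge\frac12$ and $\|R_t\|_F\ge1$.
\end{restatable}

\section{Conclusion}

The convergence theorem for GaLore with fixed projections reduces to a single sample, where it follows from an entrywise scaling and the product rule. This argument gives the optimal drift constant, and with Proposition~\ref{prop:sharp} it determines when the printed inequality is valid.

Two questions are left open: (1) whether a per-sample argument gives comparable bounds for stateful optimizers such as Adam, and (2) how much of the contraction survives when the projections change slowly.

\begin{thebibliography}{9}

\bibitem[Hao et~al.(2024)]{hao2024}
Y.~Hao, Y.~Cao, and L.~Mou.
Flora: Low-rank adapters are secretly gradient compressors.
In \emph{ICML}, 2024.

\bibitem[Hardt et~al.(2016)]{hardt2016}
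M.~Hardt, B.~Recht, and Y.~Singer.
Train faster, generalize better: Stability of stochastic gradient descent.
In \emph{ICML}, 2016.

\bibitem[He et~al.(2025)]{he2025}
Y.~He, P.~Li, Y.~Hu, C.~Chen, and K.~Yuan.
Subspace optimization for large language models with convergence guarantees.
In \emph{ICML}, 2025. arXiv:2410.11289.

\bibitem[Huang et~al.(2025)]{huang2025}
J.-H. Huang, Y.~Shen, H.~Zhu, S.~Rudinac, and E.~Kanoulas.
Gradient weight-normalized low-rank projection for efficient LLM training.
In \emph{AAAI}, 2025. arXiv:2412.19616.

\bibitem[Jin et~al.(2026)]{jin2026}
Y.~Jin, H.~Zhang, W.~Wu, J.~Zeng, Z.~Zhang, and K.~Yuan.
A primer on matrix subspace optimization.
arXiv:2611.39535, 2026.

\bibitem[Nesterov(2004)]{nesterov2004}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization}.
Kluwer, 2004.

\bibitem[Rajabi et~al.(2025)]{rajabi2025}
S.~Rajabi, N.~Nonta, and S.~Rambhatla.
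SubTrack++: Gradient subspace tracking for scalable LLM training.
In \emph{NeurIPS}, 2025. arXiv:2502.01586.

\bibitem[Torroba-Hennigen et~al.(2025)]{torroba2025}
L.~Torroba-Hennigen, H.~Lang, H.~Guo, and Y.~Kim.
On the duality between gradient transformations and adapters.
In \emph{ICML}, 2025. arXiv:2502.13811.

\bibitem[Zhao et~al.(2024)]{zhao2024}
J.~Zhao, Z.~Zhang, B.~Chen, Z.~Wang, A.~Anandkumar, and Y.~Tian.
GaLore: Memory-efficient LLM training by gradient low-rank projection.
In \emph{ICML}, 2024. arXiv:2403.03507.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Contraction of the Projected Gradient}
\label{app:main}

We use two elementary facts: $\|XYZ\|_F\le\|X\|_2\|Y\|_F\|Z\|_2$, and $\|UYV^\top\|_F=\|Y\|_F$ when $U$ and $V$ have orthonormal columns.

\mainthm*
\begin{proof}
Unprimed symbols refer to time $t-1$ and primed ones to time $t$. Since $W'-W=\eta PRQ^\top$, expanding $R'=R+P^\top(G'-G)Q$ shows that $R'$ is the average over $i$ of
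\begin{equation}
\underbrace{R-\eta\hat B_iR\hat C_i}_{X_i}
\;+\;
\underbrace{P^\top\bigl[(A_i'-A_i)-(B_i'-B_i)W'C_i-B_i'W'(C_i'-C_i)\bigr]Q}_{Y_i}.
\label{eq:identity}
\end{equation}
Fix $i$, and write $\hat B_i=U\diag(b_j)U^\top$ and $\hat C_i=V\diag(c_k)V^\top$ with $U,V$ orthogonal. Then $U^\top X_iV$ is $U^\top RV$ with entry $(j,k)$ multiplied by $1-\eta b_jc_k$. These factors are nonnegative because $\eta M_BM_C\le1$, so
\begin{equation}
\|X_i\|_F\le\bigl[1-\eta\lmin(\hat B_i)\lmin(\hat C_i)\bigr]\|R\|_F.
\label{eq:scale}
\end{equation}
The Lipschitz bounds give
\begin{equation}
\|Y_i\|_F\le(L_A+L_BDM_C+M_BDL_C)\,\|W'-W\|_F=\eta L\|R\|_F.
\label{eq:drift}
\end{equation}
Adding these and averaging over $i$ proves Eqn.~\ref{eq:main}. If $\inf_t\kappa_t>L$, then $\|W_{t+1}-W_t\|_F=\eta\|R_t\|_F$ decays geometrically, so $W_t$ converges.
\end{proof}

\stepcor*
\begin{proof}
Eqn.~\ref{eq:scale} holds with any matrix in place of $R$ and any small $s>0$ in place of $\eta$. Averaging gives $\|I-sH\|\le1-s\kappa$, so the eigenvalues of $H$ lie in $[\kappa,\Lambda]$. Hence $\|I-\eta H\|\le\max\{1-\eta\kappa,\eta\Lambda-1\}=1-\eta\kappa$. This bounds $\frac1N\sum_iX_i=(I-\eta H)R$, and Eqns.~\ref{eq:identity} and~\ref{eq:drift} hold for every $\eta$.
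\end{proof}

\subsection{Convergence for a Fixed Loss}
\label{app:loss}

\lossthm*
\begin{proof}
Put $K=M_BM_C+L$. The product rule
\[
B'W'C'-BWC=B(W'-W)C+(B'-B)W'C+B'W'(C'-C)
\]
shows that $G$ is $K$-Lipschitz on the ball. Integrating along the segment from $W_t$ to $W_{t+1}$, which lies in the ball, gives
\[
\varphi(W_{t+1})-\varphi(W_t)
\le-\langle G(W_t),W_{t+1}-W_t\rangle+\tfrac K2\|W_{t+1}-W_t\|_F^2
=-\eta\bigl(1-\tfrac{\eta K}{2}\bigr)\|R_t\|_F^2 .
\]
Sum over $t$, and use that $\varphi$ is bounded below on the compact ball.
\end{proof}

\subsection{Necessity of the Corrections}

\sharpprop*
\begin{proof}
Choose $\delta\in(0,D/2)$ so small that $L_B\delta\le M_B$, $L_C\delta\le M_C$, and the starting point $w_0=D-2\delta$ satisfies
\[
L_0:=L_A+w_0(L_BM_C+L_CM_B)>L'.
\]
The function $\tau(w)=\max\{0,\min\{w-w_0,D-w\}\}$ is $1$-Lipschitz with values in $[0,\delta]$. Set
\[
A=M_BM_CD+L_A\tau,\qquad B=M_B-L_B\tau,\qquad C=M_C-L_C\tau .
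\]
These have the required Lipschitz constants, with $0\le B\le M_B$ and $0\le C\le M_C$ everywhere.

On $[w_0,D]$ the function $G$ is nonnegative, vanishes at $D$, and is $K$-Lipschitz with $K=M_BM_C+L$, as in Appendix~\ref{app:loss}. Thus $0\le G(w)\le K(D-w)$ there, and for $\eta\le1/K$ the iterates stay in $[w_0,D]$.

Finally, $\kappa_0=M_BM_C$ and $R_0=2\delta M_BM_C>0$, and the right derivative of $G$ at $w_0$ is $L_0-\kappa_0$. Therefore
\[
R_1=G(w_0+\eta R_0)=\bigl[1-\eta(\kappa_0-L_0)+o(\eta)\bigr]R_0
\qquad\text{as }\eta\downarrow0 .
\]
Since $L_0>L'$, the claim follows.
\end{proof}

The numerical example in Sec.~\ref{sec:sharp} is the case $L_A=L_C=0$, $L_B=M_B=M_C=1$, $D=2$, $\delta=\frac12$, where $K=3$.

\cycleprop*
\begin{proof}
Identify $\rr^2$ with $\mathbb C$. Let $w$ be the first column of $W$, and put
\[
u=w-5,\qquad
h=\frac{(1+\mathrm i)\,u}{\max\{1,|u|\}},\qquad
\mu=h\cdot\frac{w}{\max\{9,|w|^2\}} .
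\]
Both factors of $\mu$ are bounded Lipschitz functions of $W$, so $\mu$ is Lipschitz. Also $|\mu|\le\sqrt2/3<\frac12$. Let $B(W)$ be the matrix of the real-linear map $z\mapsto z-\mu\bar z$. It is symmetric with eigenvalues $1\pm|\mu|$. Take $A=\diag(5,0)$, $C=I$ and $W_0=\diag(6,0)$. Then $L_A=L_C=0$ and $\kappa_t\ge\frac12$, and the second columns of $W_t$ and $R_t$ are always zero.

Suppose $1\le|u|\le\sqrt2$, as holds at $t=0$. Then $|w|>3$, so $\mu\bar w=h$, and the first column of $G(W)$ is
\[
5-w+h=(1-|u|+\mathrm i)\,\frac{u}{|u|},
\]
which has modulus at least $1$. The next value of $u$ is
\[
\bigl[(1-\eta)|u|+\eta(1+\mathrm i)\bigr]\frac{u}{|u|}.
\]
The bracket has real part at least $1$ and modulus at most $\sqrt2$. By induction, $1\le|u|\le\sqrt2$ at all times. Hence $\|R_t\|_F\ge1$ and $\|W_t\|_F\le5+\sqrt2<7$.
\end{proof}

\textbf{Remarks.} In this example $G(W_t)=-\nabla\varphi_t(W_t)$ for the convex quadratic losses $\varphi_t(W)=\frac12\langle W,B(W_t)W\rangle-\langle A,W\rangle$, so it lies within the setting of \citet{zhao2024}.

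\end{document}
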